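# FIRST-ORDER CONVERGENCE OF THE GENERAL VISCOSITY EXPLICIT RULE FOR THE SUM OF TWO POLYHEDRAL MONOTONE OPERATORS

Claude

*Autonomous unpublished manuscript*

**Abstract** In this paper, we determine how fast the general viscosity explicit rule approaches the solution that it selects when both monotone operators are polyhedral. The step sizes may vary arbitrarily in a compact subinterval of the usual range, and the predictor weights may vary arbitrarily in $[0,1]$. We prove that the distance to the selected solution is $O(\alpha_n)$ when the viscosity parameters $\alpha_n$ decrease slowly enough, and that this order is in general optimal. We also prove that the iterates depend in a Lipschitz way on the partial sums of additive errors. Consequently, the Kushner–Clark condition on the errors is necessary and sufficient for convergence on all polyhedral problems. The results apply to polyhedral split feasibility problems and to the finite-dimensional LASSO problem. A planar example shows that, if polyhedrality is replaced by a linear error bound, then no rate $O(\alpha_n^s)$ with $s>1/2$ is valid in general, and a convergent error series can destroy convergence.

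**Keywords** Monotone operator, polyhedral operator, viscosity method, rate of convergence, error sequence.

**MSC(2010)** 47H05, 47H09, 47J25, 65K15.

## 1. Introduction

Let $H$ be a real Hilbert space, let $A:H\to H$ be $\alpha$-inverse strongly monotone and let $B:H\multimap H$ be maximal monotone. We consider the *variational inclusion*

$$0\in(A+B)x, \tag{1.1}$$

whose solution set $\Omega$ is assumed to be nonempty. The *forward–backward algorithm* [13] iterates the mapping

$$T_r=J_r^B(I-rA),\qquad J_r^B=(I+rB)^{-1},\quad 0<r<2\alpha .$$

Its limit depends on the starting point. The methods of Halpern [9] and Moudafi [17] select a particular solution by adding a vanishing term. For a nonexpansive mapping $T$, Marino and Xu [16] studied the more general process

$$x_{n+1}=\alpha_n\gamma h(x_n)+(I-\alpha_nG)Tx_n, \tag{1.2}$$

where $G$ is strongly positive with coefficient $\bar\gamma$, $h$ is a contraction with coefficient $\theta$, and $\mu:=\bar\gamma-\gamma\theta>0$. Marino et al. [15] added a predictor step to (1.2).

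Cholamjiak, Suantai and Sunthrayuth [6] carried this idea over to (1.1). Their *general viscosity explicit rule*, with errors $e_n$, is

$$\begin{cases}\bar x_{n+1}=\beta_nx_n+(1-\beta_n)T_{r_n}x_n,\\ x_{n+1}=\alpha_n\gamma h(x_n)+(I-\alpha_nG)T_{r_n}\big(t_nx_n+(1-t_n)\bar x_{n+1}\big)+e_n .\end{cases} \tag{1.3}$$

They proved strong convergence under the following conditions:

(C1) $\alpha_n\in(0,1)$, $\lim_{n\to\infty}\alpha_n=0$ and $\sum_{n=1}^\infty\alpha_n=\infty$;

(C2) $\liminf_{n\to\infty}(1-t_n)(1-\beta_n)>0$;

(C3) $r_n\in[\underline r,\bar r]$ for all $n$, where $0<\underline r\le\bar r<2\alpha$;

(C4) $\sum_{n=1}^\infty\|e_n\|<\infty$ or $\|e_n\|/\alpha_n\to0$.

The limit identified in their proof is the unique $z\in\Omega$ such that

$$\langle\gamma h(z)-Gz,\,x-z\rangle\le0,\quad\forall x\in\Omega. \tag{1.4}$$

Two features of [6] suggest a question. First, nothing is assumed about the differences of consecutive parameters, so $r_n$, $t_n$ and $\beta_n$ may jump at every step. Second, although no rate is proved, the errors in [6, Table 1] are almost proportional to $\alpha_n$: for $n=20,50,57$, the error in the first coordinate is about $0.55\,\alpha_{n-1}$. That experiment is affine and has a unique solution, so there is nothing to select. *Does first-order accuracy persist in the applications proposed in [6], such as the LASSO problem, when the solution is not unique and the parameters jump? Which errors does the rule tolerate there?*

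The $O(1/n)$ estimates of Sabach and Shtern [20] and Lieder [12] concern residuals and objective values, and not the distance to $z$. For that distance, Barros et al. [2] recently obtained rates for Halpern-type iterations under Hölder error bounds. For a linear error bound, which is what polyhedrality provides [18], their rate is $O(\alpha_n^{1/2})$. For one fixed piecewise affine mapping, the regularized solutions have a simple expansion (compare [10, 14]), and one can try to follow their path. In (1.3), however, the regularized solution may move by an amount of order $\alpha_n$ at every step, and these movements are not summable.

As for errors, the condition of Kushner and Clark [11] involves only partial sums. It is necessary and sufficient in classical stochastic approximation [26], where the whole drift is multiplied by a vanishing step. In (1.3) the operators $A$ and $B$ act with steps that do not vanish. For the proximal gradient method, Atchadé et al. [1] allow a conditionally convergent error series, but they require square summability and the convergence of a further series involving the iterates. Sharifnassab et al. [23] bounded the effect of perturbations by their partial sums for subgradient flows of piecewise linear convex functions. Such a bound fails for general convex functions [22].

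We answer both questions for polyhedral $A$ and $B$. Write

$$\tau_{k,n}=\sum_{j=k}^{n-1}\alpha_j,\qquad E_{k,n}=\sum_{j=k}^{n-1}e_j .$$

Under (C1) and (C3) alone, we prove for every $\nu\in(0,\mu)$ that

$$\|x_n-z\|\le C\max_{1\le k<n}\exp(-\nu\tau_{k,n})\big(\alpha_k+\|E_{k,n}\|\big),\quad\forall n\ge2, \tag{1.5}$$

where $C$ does not depend on the errors or on the choice of $r_n$, $t_n$ and $\beta_n$. The proof uses one norm, arbitrarily close to the Hilbert norm, in which all the forward and backward steps absorb small shifts. We build it from a bounded variation property of matrix products [8, 25]. The use of an adapted norm goes back to the work of Dupuis and Ishii [7] on the Skorokhod problem.

## 2. Preliminaries and lemmas

We write $F(T)$ for the set of fixed points of $T$, and $P_V$ for the metric projection onto a closed convex set $V$.

• $A$ is *$\alpha$-inverse strongly monotone* if $\langle Ax-Ay,x-y\rangle\ge\alpha\|Ax-Ay\|^2$ for all $x,y\in H$.

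• A bounded linear operator $G$ is *strongly positive* with coefficient $\bar\gamma>0$ if $\langle Gx,x\rangle\ge\bar\gamma\|x\|^2$ for all $x\in H$. We do not require $G$ to be self-adjoint.

• $T$ is *$\vartheta$-averaged*, where $0<\vartheta<1$, if $T=(1-\vartheta)I+\vartheta N$ with $N$ nonexpansive.

• An operator $B:H\multimap H$ is *polyhedral* if $Bx=B_0(P_Vx)$, where $V$ is a finite-dimensional subspace and the graph of $B_0:V\multimap V$ is a finite union of convex polyhedra.

In finite dimensions the last notion is that of Robinson [18]. The subspace $V$ can always be enlarged, so two polyhedral operators admit a common $V$.

**Lemma 2.1** ([3]). *Let $A$ be $\alpha$-inverse strongly monotone and $B$ be maximal monotone.*

(i) *$A+B$ is maximal monotone, and $J_r^B$ is $1/2$-averaged for every $r>0$. For $0<r<2\alpha$, the mapping $I-rA$ is $r/(2\alpha)$-averaged and $F(T_r)=(A+B)^{-1}0$.*

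(ii) *If $M$ is linear and $\vartheta$-averaged, then so is $M^*$, and $F(M^*)=F(M)$. With $\kappa=(1-\vartheta)/\vartheta$, we have $\|Mp\|^2\le\|p\|^2-\kappa\|p-Mp\|^2$ for all $p$.*

**Lemma 2.2** ([19, 21]). *Let $V$ be finite-dimensional, and let $\Phi:V\to V$ be a continuous mapping whose graph is a finite union of convex polyhedra.*

(i) *$V$ is covered by finitely many convex polyhedra with nonempty interior, on each of which $\Phi$ is affine.*

(ii) *For each $x\in V$, we have $\Phi(x+w)=\Phi(x)+\Phi'(w)$ for all small $w$, where $\Phi'$ is positively homogeneous and is linear on each of finitely many polyhedral cones covering $V$.*

Given a cover as in (i), we call the derivatives of $\Phi$ on its members the *linear parts* of $\Phi$. They inherit averagedness from $\Phi$, because the members have nonempty interior. Subdividing the segment from $y$ to $x$, we see that

$$\Phi x-\Phi y=M(x-y) \tag{2.1}$$

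for some convex combination $M$ of the linear parts.

We call a family $\mathcal M$ of linear operators on $H$ *admissible* if there are $\vartheta\in(0,1)$ and $c>0$ such that:

(a) each $M\in\mathcal M$ is $\vartheta$-averaged;

(b) there are only finitely many different spaces $F(M)$, and each has finite codimension;

(c) $\|p-Mp\|\ge c\operatorname{dist}(p,F(M))$ for all $M\in\mathcal M$ and $p\in H$.

The next lemma is known for finite families of matrices [25] and for relaxed projections [8]. We include a proof of the version that we need.

**Lemma 2.3.** *Let $\mathcal M$ be admissible. There is $K_0\ge1$ such that every finite sequence with $p_{k+1}=M_kp_k$ and $M_k\in\mathcal M$ satisfies*

$$\sum_{k=0}^{n-1}\|p_{k+1}-p_k\|\le K_0\big(\|p_0\|^2-\|p_n\|^2\big)^{1/2}.$$

**Proof.** Put $\ell(s,t)=\sum_{k=s}^{t-1}\|p_{k+1}-p_k\|$ and $\delta(s,t)=(\|p_s\|^2-\|p_t\|^2)^{1/2}$. We use induction on the number $m$ of spaces $F(M)$. The case $m=0$ is trivial.

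Let the spaces be $L_1,\dots,L_m$, and let $K'$ be a constant valid for all subfamilies that omit one of them. Put $L=\bigcap_iL_i$. Every $M\in\mathcal M$ fixes $L$ pointwise and, by Lemma 2.1 (ii), leaves $L^\perp$ invariant. Removing the component of $p_0$ in $L$ changes neither $\ell$ nor $\delta$, so we may assume $p_0\in L^\perp$. The space $L^\perp$ is finite-dimensional, and $\max_i\operatorname{dist}(\cdot,L_i)$ is a norm on it.

Divide the steps into consecutive *rounds*, ending a round as soon as all $m$ spaces have occurred in it. There may be an incomplete round at the end. If there is no complete round, the induction hypothesis applies. Otherwise, consider a round leading from $p_s$ to $p_t$. Its steps before the last one omit some $L_i$. By the induction hypothesis and Lemma 2.1 (ii),

$$\ell(s,t)\le K_1\delta(s,t),\qquad K_1:=K'+\kappa^{-1/2}.$$

If the round is complete, then each $L_i$ equals $F(M_k)$ for some $s\le k<t$, and (c) gives

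$$\operatorname{dist}(p_s,L_i)\le\ell(s,k)+c^{-1}\|p_{k+1}-p_k\|\le(1+c^{-1})K_1\delta(s,t).$$

Hence $\|p_s\|\le K_2\delta(s,t)$ for a constant $K_2>1$. It follows that $\|p_t\|\le q\|p_s\|$, where $q=(1-K_2^{-2})^{1/2}<1$. Summing over the rounds, and using that the first round is complete, we obtain

$$\ell(0,n)\le\frac{K_1}{1-q}\|p_0\|\le\frac{K_1K_2}{1-q}\,\delta(0,n).\qquad\square$$

Given a norm $|\cdot|$ on $H$ and a constant $K\ge1$, we call $\Phi:H\to H$ *shift-nonexpansive* if

$$|\Phi x-\Phi y+d|\le\max\{|x-y+d|,\ K\|d\|\},\quad\forall x,y,d\in H. \tag{2.2}$$

The identity has this property. The property is preserved by compositions, by convex combinations and by increasing $K$. Taking $d=0$ shows that $\Phi$ is nonexpansive for $|\cdot|$.

**Lemma 2.4.** *Let $\mathcal M$ be admissible and $\eta\in(0,1)$. There are a norm $|\cdot|$ with*

$$|w|\le\|w\|\le(1+\eta)|w|,\quad\forall w\in H, \tag{2.3}$$

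*and a constant $K$ for which every $M\in\mathcal M$ is shift-nonexpansive.*

**Proof.** The adjoint family $\mathcal M^*$ is admissible. Indeed, (a) and (b) follow from Lemma 2.1 (ii). Condition (c) says that $(I-M)^{-1}$ has norm at most $1/c$ on the finite-dimensional space $F(M)^\perp$, and this passes to the adjoint.

Let $\ell(p)$ be the supremum of $\sum_k\|p_{k+1}-p_k\|$ over all finite sequences with $p_0=p$ and $p_{k+1}=M_k^*p_k$, where $M_k\in\mathcal M$. By Lemma 2.3, $\ell$ is a seminorm and $\ell(p)\le K_0\|p\|$. By its definition,

$$\|p-M^*p\|+\ell(M^*p)\le\ell(p),\quad\forall M\in\mathcal M.$$

Put $K=K_0/\eta$ and $|p|_*=\|p\|+K^{-1}\ell(p)$. Then $\|p\|\le|p|_*\le(1+\eta)\|p\|$ and

$$|M^*p|_*+K^{-1}\|p-M^*p\|\le|p|_* .$$

The dual norm $|w|=\sup\{\langle w,p\rangle:|p|_*\le1\}$ satisfies (2.3). For $w=x-y+d$ and any $p\in H$, we have

$$\begin{aligned}\langle M(x-y)+d,p\rangle&=\langle w,M^*p\rangle+\langle d,p-M^*p\rangle\\&\le|w|\,|M^*p|_*+\|d\|\,\|p-M^*p\|\\&\le\max\{|w|,K\|d\|\}\,|p|_* .\end{aligned}$$

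This proves (2.2). □

In the next two lemmas, $A$ is $\alpha$-inverse strongly monotone, $B$ is maximal monotone, and both are polyhedral with a common subspace $V$.

**Lemma 2.5.** *Let $0<\underline r\le\bar r<2\alpha$ and $\eta\in(0,1)$. There are a norm satisfying (2.3) and a constant $K$ for which $I-rA$ and $J_r^B$ are shift-nonexpansive for all $r\in[\underline r,\bar r]$.*

**Proof.** Both mappings are the direct sum of a mapping of $V$ and the identity of $V^\perp$. We compute their linear parts on $V$ and extend them by the identity.

Let $A_i$ be the linear parts of $A$. Then $I-rA$ has linear parts $I-rA_i$, whose fixed spaces $\ker A_i$ do not depend on $r$.

The graph of $J:=J_1^B$ is a linear image of the graph of $B$, so Lemma 2.2 applies to $J$. Let $J$ be affine on the polyhedra $D_j$, with linear parts $R_j$. The graph of $B$ consists of the pairs $(Jw,w-Jw)$. Hence the mapping $\Psi_r=J+r(I-J)$ is onto, and $J_r^B\Psi_r=J$. Since $R_j$ and $I-R_j$ are monotone,

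$$\langle(R_j+r(I-R_j))w,w\rangle\ge\min\{1,r\}\|w\|^2 .$$

Thus $R_j+r(I-R_j)$ is invertible, and the sets $\Psi_r(D_j)$ are polyhedra with nonempty interior that cover $V$. On $\Psi_r(D_j)$ the mapping $J_r^B$ is affine, with linear part

$$R_j(r)=R_j\big(R_j+r(I-R_j)\big)^{-1}. \tag{2.4}$$

Moreover, $F(R_j(r))=F(R_j)$ for every $r>0$.

Let $\mathcal M$ consist of all $I-rA_i$ and $R_j(r)$ with $r\in[\underline r,\bar r]$. It satisfies (b), and it satisfies (a) with $\vartheta=\max\{1/2,\bar r/(2\alpha)\}$. It is a finite union of continuous curves $M(r)$, each with a constant fixed space $L\supset V^\perp$. By compactness, $\|p-M(r)p\|$ has a positive minimum over $r\in[\underline r,\bar r]$ and unit vectors $p\in L^\perp$. This gives (c). The conclusion now follows from Lemma 2.4 and (2.1). □

The last lemma is a form of exact regularization for polyhedral problems; compare [10, 14].

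**Lemma 2.6.** *Let $z\in\Omega$ and $u\in H$ satisfy $\langle u,x-z\rangle\le0$ for all $x\in\Omega$. Then there are $v\in H$ and $s_0>0$ such that*

$$su\in(A+B)(z+sv),\quad\forall s\in[0,s_0].$$

**Proof.** Since $\Omega+V^\perp=\Omega$, we have $u\in V$, and we may assume $H=V$. The operator $A+B$ is polyhedral, so Lemma 2.2 applies to $J=(I+A+B)^{-1}$. Write $J(z+w)=z+J'(w)$ for small $w$. By homogeneity, $J'$ is nonexpansive. If $p\in F(J')$, then $z+sp\in\Omega$ for small $s>0$, and therefore $\langle u,p\rangle\le0$.

For $\varepsilon>0$, let $p_\varepsilon$ be the fixed point of the contraction $p\mapsto(J'(p)+\varepsilon u)/(1+\varepsilon)$. Then

$$p_\varepsilon-J'(p_\varepsilon)=\varepsilon(u-p_\varepsilon).$$

Taking the inner product with $p_\varepsilon$ gives $\|p_\varepsilon\|^2\le\langle u,p_\varepsilon\rangle$. So $p_\varepsilon$ is bounded. Every cluster point $p$ as $\varepsilon\to0$ lies in $F(J')$ and satisfies $\|p\|^2\le\langle u,p\rangle\le0$. Hence $p_\varepsilon\to0$, and

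$$(I-J')(p_\varepsilon/\varepsilon)=u-p_\varepsilon\to u .$$

The range of $I-J'$ is a finite union of polyhedral cones, so it is closed. Thus $u=w-J'(w)$ for some $w$. Put $v=J'(w)$. For small $s\ge0$ we have $J(z+sw)=z+sv$, which is the required inclusion. □

## 3. Main results

Throughout this section we make the following assumptions.

(H) The operator $A:H\to H$ is $\alpha$-inverse strongly monotone, $B:H\multimap H$ is maximal monotone, both are polyhedral, and $\Omega\ne\emptyset$. The operator $G$ is strongly positive with coefficient $\bar\gamma$, and $h$ is a contraction with coefficient $\theta\in[0,1)$. Moreover, $\gamma>0$ and $\mu=\bar\gamma-\gamma\theta>0$.

Since $G-\gamma h$ is Lipschitz and $\mu$-strongly monotone, (1.4) has a unique solution $z\in\Omega$. We put

$$u=\gamma h(z)-Gz,\qquad\lambda_n=(1-t_n)(1-\beta_n),\qquad S_n=T_{r_n}\big((1-\lambda_n)I+\lambda_nT_{r_n}\big).$$

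Then (1.3) reads $x_{n+1}=\alpha_n\gamma h(x_n)+(I-\alpha_nG)S_nx_n+e_n$.

**Theorem 3.1.** *Assume* (H), (C1) *and* (C3). *Let $\{x_n\}$ be generated by (1.3) with $e_n=0$ and arbitrary $t_n,\beta_n\in[0,1]$. For every $\nu\in(0,\mu)$ there is a constant $C$ such that, for all $n\ge2$,*

$$\|x_n-z\|\le C\Big(\exp(-\nu\tau_{1,n})\|x_1-z\|+\max_{1\le k<n}\exp(-\nu\tau_{k,n})\,\alpha_k\Big). \tag{3.1}$$

*The constant $C$ does not depend on $x_1$, on $\{t_n\}$ and $\{\beta_n\}$, or on the choice of $\{r_n\}$ in $[\underline r,\bar r]$.*

**Proof.** We first choose the norm. Fix $\mu_1\in(\nu,\mu)$. For $\sigma>0$ we have $\|I-\sigma G\|^2\le1-2\sigma\bar\gamma+\sigma^2\|G\|^2$, and so

$$\|I-\sigma G\|\le1-\sigma\bar\gamma+\sigma^2\|G\|^2/2 .$$

Choosing first $\sigma$ and then $\eta$ small, we can arrange that

$$\gamma_1:=\sigma^{-1}\big(1-(1+\eta)\|I-\sigma G\|\big)\ge\mu_1+(1+\eta)\gamma\theta .$$

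Let $|\cdot|$ and $K$ be given by Lemma 2.5 for this $\eta$. Then all $T_{r_n}$ and $S_n$ are shift-nonexpansive.

For $0\le a\le\sigma$, write $I-aG=(1-a/\sigma)I+(a/\sigma)(I-\sigma G)$. By (2.3), this gives $|(I-aG)w|\le(1-a\gamma_1)|w|$. Also,

$$|h(x)-h(y)|\le\theta(1+\eta)|x-y+d|+\theta\|d\| .$$

Therefore, whenever $0\le a\le\sigma$, $|w|\le m$ and $|x-y+d|\le m$, we have

$$\big|(I-aG)w+a\gamma(h(x)-h(y))\big|\le(1-\mu_1a)m+a\gamma\theta\|d\| . \tag{3.2}$$

We next show that the forward–backward step absorbs a small multiple of $u$. Take $v$ and $s_0$ from Lemma 2.6. Let $r\in[\underline r,\bar r]$ and $0<\delta\le\underline rs_0$, and put $s=\delta/r$ and $q=z+sv$. Then $q=J_r^B(q-rAq+\delta u)$. With $d=sv+\delta u$, we have for every $x\in H$

$$T_rx-z+\delta u=J_r^B(x-rAx)-J_r^B(q-rAq+\delta u)+d .$$

Applying (2.2) first to $J_r^B$ and then to $I-rA$, we obtain

$$\begin{aligned}|T_rx-z+\delta u|&\le\max\{|(I-rA)x-(I-rA)q+sv|,\ K\|d\|\}\\&\le\max\{|x-z|,\ Ks\|v\|,\ K\|d\|\}.\end{aligned}$$

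The mapping $(1-\lambda_k)I+\lambda_kT_{r_k}$ fixes $z$ and is nonexpansive for $|\cdot|$. Hence, for any $K_1\ge K(\|u\|+\|v\|/\underline r)$,

$$|S_kx-z+\delta u|\le\max\{|x-z|,\ K_1\delta\},\quad\forall x\in H,\ \ 0<\delta\le\underline rs_0 . \tag{3.3}$$

We take $K_1\ge1$ so large that also $\|Gu\|\le(\mu_1-\nu)K_1$.

Now put $m_k=\max\{|x_k-z|,K_1\alpha_k\}$. The iteration can be written as

$$x_{k+1}-z=(I-\alpha_kG)(S_kx_k-z+\alpha_ku)+\alpha_k\gamma(h(x_k)-h(z))+\alpha_k^2Gu . \tag{3.4}$$

If $\alpha_k\le\min\{\sigma,\underline rs_0\}$, then (3.3) and (3.2), with $d=0$, give

$$|x_{k+1}-z|\le(1-\mu_1\alpha_k)m_k+\alpha_k^2\|Gu\|\le(1-\nu\alpha_k)m_k .$$

By (C1), only finitely many indices $k$ remain. For these, (3.4) bounds $|x_{k+1}-z|$ by a fixed multiple of $m_k$. Thus

$$|x_{k+1}-z|\le c_k\exp(-\nu\alpha_k)\max\{|x_k-z|,K_1\alpha_k\}, \tag{3.5}$$

where $c_k\ge1$, $c_k=1$ for large $k$, and $c_k$ is independent of $x_1$, $\{t_n\}$, $\{\beta_n\}$ and $\{r_n\}$. Iterating (3.5) and using (2.3), we obtain (3.1). □

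**Corollary 3.2.** *Under the assumptions of Theorem 3.1, $x_n\to z$ and the following statements hold.*

(i) *We have $\|x_n-z\|=O(\alpha_n)$, provided that*

$$\limsup_{n\to\infty}\Big(\frac1{\alpha_{n+1}}-\frac1{\alpha_n}\Big)<\mu. \tag{R}$$

*This includes $\alpha_n=c(n+b)^{-a}$ with $0<a<1$, and $\alpha_n=c/(n+b)$ with $c\mu>1$.*

(ii) *If $\alpha_n=c/(n+b)$ and $c\mu\le1$, then $\|x_n-z\|=O(n^{-s})$ for every $s<c\mu$.*

(iii) *If $G=I$, $h$ is constant and $\alpha_n=1/(n+1)$, then $\|x_n-z\|=O(1/n)$.*

(iv) *We always have $\|x_{n+1}-z\|+(1+o(1))\|x_n-z\|\ge\alpha_n\|u\|$. Hence the orders in* (i) *and* (iii) *cannot be improved when $Gz\ne\gamma h(z)$.*

**Proof.** By (C1), the right-hand side of (3.1) tends to zero.

(i) Choose $\nu\in(0,\mu)$ larger than the upper limit in (R). For large $k$,

$$\alpha_k/\alpha_{k+1}=1+\alpha_k(\alpha_{k+1}^{-1}-\alpha_k^{-1})\le\exp(\nu\alpha_k).$$

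So there is $C'$ such that

$$\exp(-\nu\tau_{k,n})\,\alpha_k\le C'\alpha_n,\quad\forall k\le n. \tag{3.6}$$

The case $k=1$ also controls the first term in (3.1).

(ii) Here $\exp(-\nu\tau_{k,n})\le C'(k/n)^{c\nu}$ and $c\nu<1$. Thus (3.1) gives $O(n^{-c\nu})$ for every $\nu\in(0,\mu)$.

(iii) Here $(n+1)(x_{n+1}-z)=n(S_nx_n-z+u/n)$. By (3.3), for large $n$,

$$(n+1)|x_{n+1}-z|\le\max\{n|x_n-z|,K_1\}.$$

(iv) This follows from the nonexpansiveness of $S_n$ and the identity

$$\alpha_nu=x_{n+1}-z-(I-\alpha_nG)(S_nx_n-z)-\alpha_n\gamma(h(x_n)-h(z)).\qquad\square$$

We now turn to the errors. Only their partial sums enter the next estimate.

**Theorem 3.3.** *Assume* (H), (C1) *and* (C3). *Let $\{x_n\}$ and $\{y_n\}$ be generated by (1.3) with the same parameters, where $t_n,\beta_n\in[0,1]$, and with arbitrary errors $\{e_n\}$ and $\{\tilde e_n\}$, respectively. For every $\nu\in(0,\mu)$ there is a constant $C$ such that, for all $n\ge2$,*

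$$\|x_n-y_n\|\le C\Big(\exp(-\nu\tau_{1,n})\|x_1-y_1\|+\max_{1\le k<n}\exp(-\nu\tau_{k,n})\Big\|\sum_{j=k}^{n-1}(e_j-\tilde e_j)\Big\|\Big). \tag{3.7}$$

*The constant $C$ does not depend on the initial points, on the errors, on $\{t_n\}$ and $\{\beta_n\}$, or on the choice of $\{r_n\}$ in $[\underline r,\bar r]$. In particular, (1.5) holds with a constant that may also depend on $x_1$.*

**Proof.** We use the norm and the constants from the proof of Theorem 3.1. Increase $K$ so that $\gamma\theta+\|G\|\le(\mu_1-\nu)K$. Fix $n$, and for $1\le k\le n$ put

$$d_k=\sum_{j=k}^{n-1}(e_j-\tilde e_j),\qquad w_k=x_k-y_k+d_k,\qquad m_k=\max\{|w_k|,K\|d_k\|\}.$$

Since $e_k-\tilde e_k+d_{k+1}=d_k$ for $k<n$, we have

$$w_{k+1}=(I-\alpha_kG)(S_kx_k-S_ky_k+d_k)+\alpha_k\gamma(h(x_k)-h(y_k))+\alpha_kGd_k .$$

By (2.2), $|S_kx_k-S_ky_k+d_k|\le m_k$. If $\alpha_k\le\sigma$, then (3.2) gives

$$|w_{k+1}|\le(1-\mu_1\alpha_k)m_k+\alpha_k(\gamma\theta+\|G\|)\|d_k\|\le(1-\nu\alpha_k)m_k .$$

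For the finitely many other $k$, $|w_{k+1}|$ is at most a fixed multiple of $m_k$. We iterate as in (3.5). Since $w_n=x_n-y_n$ and $|w_1|\le\|x_1-y_1\|+\|d_1\|$, this proves (3.7).

To obtain (1.5), take $y_1=x_1$ and $\tilde e_n=0$, and apply Theorem 3.1 to $\{y_n\}$. □

**Theorem 3.4.** *Fix $G$, $h$ and $\gamma$ as in* (H), *parameters satisfying* (C1) *and* (C3) *with $t_n,\beta_n\in[0,1]$, and a sequence $\{e_n\}\subset H$. The following statements are equivalent.*

(i) *For all $A$ and $B$ satisfying* (H) *and all $x_1\in H$, the sequence (1.3) converges strongly to the solution of (1.4).*

(ii) *The errors satisfy the Kushner–Clark condition*

$$\omega_k:=\max\{\|E_{k,n}\|:\ n>k,\ \tau_{k,n}\le1\}\to0\quad\text{as }k\to\infty. \tag{KC}$$

*Moreover, if* (R) *holds and $\sup_{n>k}\|E_{k,n}\|=O(\alpha_k)$, then $\|x_n-z\|=O(\alpha_n)$ for all such $A$, $B$ and $x_1$.*

**Proof.** Suppose that (KC) holds. Divide $\{k,\dots,n-1\}$ from left to right into maximal intervals on which the sum of the $\alpha_j$ is at most $1$. Two consecutive intervals have a total sum greater than $1$, so there are at most $2\tau_{k,n}+1$ intervals. Hence

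$$\exp(-\nu\tau_{k,n})\|E_{k,n}\|\le(2\tau_{k,n}+1)\exp(-\nu\tau_{k,n})\sup_{j\ge k}\omega_j .$$

The right-hand side is small for large $k$, uniformly in $n$. For each fixed $k$, it tends to zero as $n\to\infty$. Thus (1.5) gives $x_n\to z$.

Conversely, apply (i) with $A=B=0$. Then $(G-\gamma h)z=0$ and $e_j=x_{j+1}-x_j+\alpha_j(G-\gamma h)x_j$. Therefore

$$\omega_k\le(2+\|G\|+\gamma\theta)\sup_{j\ge k}\|x_j-z\|\to0 .$$

The last assertion follows from (1.5) and (3.6). □

We close this section with some comments.

(1) Condition (C4) implies (KC). So does the mere convergence of $\sum e_n$, with no condition on $\sum\|e_n\|^p$ for any $p$.

(2) Condition (C2) is not needed. Since the constants are uniform in $r_n$, $t_n$ and $\beta_n$, these parameters may also be chosen adaptively.

(3) Let $T$ be a piecewise affine averaged mapping of $\mathbb R^d$ with a fixed point. Taking $A=I-T$, $B=0$ and $r_n=t_n=1$ turns (1.3) into (1.2). Thus Corollary 3.2 applies, for example, to Halpern's iteration for a product of projections onto polyhedra with a common point. Under (R), it gives the exponent $1$ in place of the exponent $1/2$ obtained from a linear error bound in [2].

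## 4. Some Applications

In Theorems 4.1 and 4.2, $G$, $h$ and $\gamma$ are as in (H), $\{\alpha_n\}$ satisfies (C1), and $t_n,\beta_n\in[0,1]$ are arbitrary.

### 4.1. The split feasibility problem

Let $D:H_1\to H_2$ be a nonzero bounded linear operator between Hilbert spaces. Let $C\subset H_1$ and $Q\subset H_2$ be finite intersections of closed half-spaces. We seek

$$x\in C\quad\text{such that}\quad Dx\in Q. \tag{4.1}$$

Put $A=D^*(I-P_Q)D$, and let $B$ be the normal cone operator of $C$. Then $A$ is $\|D\|^{-2}$-inverse strongly monotone, and $\Omega$ is the solution set of (4.1) whenever that set is nonempty [5]. Both operators are polyhedral. Indeed, we can take for $V$ the span of the normals of the half-spaces defining $C$ and the images under $D^*$ of those defining $Q$. Section 3 gives the following result.

**Theorem 4.1.** *Suppose that (4.1) is consistent and that $\{r_n\}$ lies in a compact subinterval of $(0,2/\|D\|^2)$. Let $\{x_n\}$ be generated by (1.3) with*

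$$T_r=P_C\big(I-rD^*(I-P_Q)D\big).$$

*If* (KC) *holds, then $\{x_n\}$ converges strongly to the solution $z$ of (4.1) determined by (1.4). If* (R) *holds and $\sup_{n>k}\|E_{k,n}\|=O(\alpha_k)$, then $\|x_n-z\|=O(\alpha_n)$.*

### 4.2. The LASSO problem

Let $D\in\mathbb R^{m\times d}$ be nonzero, $b\in\mathbb R^m$ and $\rho>0$. The LASSO problem [24] is

$$\min_{x\in\mathbb R^d}\ \tfrac12\|Dx-b\|^2+\rho\|x\|_1. \tag{4.2}$$

It has a solution by coercivity. The operators $Ax=D^*(Dx-b)$ and $B=\partial(\rho\|\cdot\|_1)$ are polyhedral, and $A$ is $\|D\|^{-2}$-inverse strongly monotone. We obtain the following result, which requires neither uniqueness nor strict complementarity.

**Theorem 4.2.** *Suppose that $\{r_n\}$ lies in a compact subinterval of $(0,2/\|D\|^2)$. Let $\{x_n\}$ be generated by (1.3) with*

$$T_rx=\operatorname{prox}_{r\rho\|\cdot\|_1}\big(x-rD^*(Dx-b)\big).$$

*If* (KC) *holds, then $\{x_n\}$ converges to the solution $z$ of (4.2) determined by (1.4). If* (R) *holds and $\sup_{n>k}\|E_{k,n}\|=O(\alpha_k)$, then $\|x_n-z\|=O(\alpha_n)$.*

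The constrained form of the LASSO problem is covered in the same way, with $B$ the normal cone operator of an $\ell_1$-ball.

### 4.3. Perturbed subgradient flows

Lemma 2.4 also extends the sensitivity bound of [23] from piecewise linear to piecewise linear-quadratic functions, in the two-trajectory form defined in [22].

**Theorem 4.3.** *Let $g$ be a proper convex piecewise linear-quadratic function on $\mathbb R^d$. There is a constant $K'$ with the following property. Suppose that, for $i=1,2$,*

$$x_i(t)=x_i(0)-\int_0^t\xi_i(s)\,ds+U_i(t),\quad\forall t\ge0,$$

*where $\xi_i$ is locally integrable and $\xi_i(s)\in\partial g(x_i(s))$ almost everywhere. Then, for all $t\ge0$,*

$$\|x_1(t)-x_2(t)\|\le K'\Big(\|x_1(0)-x_2(0)\|+\sup_{s\le t}\|U_1(s)-U_2(s)\|\Big).$$

**Proof.** The operator $B=\partial g$ is polyhedral [19]. Since $J_1^B$ is a gradient, its linear parts $R_j$ are symmetric, with spectrum in $[0,1]$. By (2.4), $R_j(r)=\phi_r(R_j)$, where $\phi_r(a)=a/(a+r(1-a))$ is increasing and maps $[0,1]$ into itself. Thus $R_j(r)$ is a convex combination of $0$ and the spectral projections of $R_j$ for the intervals $[a,1]$.

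These finitely many orthogonal projections form an admissible family. By Lemma 2.4 and (2.1), there are one norm and one constant $K$ for which $J_r^B$ is shift-nonexpansive for *all* $r>0$.

Put $d=U_2-U_1$ and $w=x_1-x_2+d$. Then $w$ is absolutely continuous and $\dot w=-(\xi_1-\xi_2)$. Applying (2.2) to $x_i=J_r^B(x_i+r\xi_i)$ gives, for almost every $s$ and all $r>0$,

$$|w(s)|\le\max\{|w(s)-r\dot w(s)|,\ K\|d(s)\|\}.$$

Letting $r\downarrow0$, we see that $\frac{d}{ds}|w(s)|\le0$ at almost every $s$ with $|w(s)|>K\|d(s)\|$. Hence

$$|w(t)|\le\max\Big\{|w(0)|,\ K\sup_{s\le t}\|d(s)\|\Big\},$$

and the result follows from (2.3). □

## 5. Examples

The first example shows that (R) cannot be dropped from Corollary 3.2 (i).

**Example 5.1.** Let $H=\mathbb R$, $A=B=0$, $G=\bar\gamma I$, $h=\theta I$ and $e_n=0$. Then $z=0$ and $x_{n+1}=(1-\mu\alpha_n)x_n$. If $\alpha_n=c/(n+b)<1/\mu$ and $x_1\ne0$, then $|x_n|$ has exact order $n^{-c\mu}$. So the exponent in Corollary 3.2 (ii) cannot exceed $c\mu$.

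The experiment in [6] has $\mu=3$ and $\alpha_n=1/(1000n+1)$, which violates (R). Its first-order accuracy is due to the contractivity of its forward–backward mapping. On the present problem, the same viscosity data give only the order $n^{-0.003}$.

The second example shows that polyhedrality cannot be replaced by a linear error bound, even in the plane and with a polyhedral solution set. Fractional exponents of this kind are familiar in sensitivity analysis over nonpolyhedral cones [4].

**Example 5.2.** Fix $1<p\le2$. For $x=(x',x'')\in\mathbb R^2$, put

$$\psi(x)=\|x\|_p-x'+|x''|,\qquad g=\tfrac12\psi^2 .$$

Let $A=0$, $B=\partial g$, $G=I$, $\gamma=1$ and $h\equiv(0,1)$. Then $\Omega=\{(s,0):s\ge0\}$ and $z=0$. We have $\psi\ge\operatorname{dist}(\cdot,\Omega)$. The subgradient inequality therefore gives $\|v\|\ge\frac12\operatorname{dist}(q,\Omega)$ for $v\in\partial g(q)$, and so

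$$\operatorname{dist}(x,\Omega)\le(1+2/r)\|x-T_rx\|,\quad\forall x\in\mathbb R^2 .$$

Let $\alpha_n=(n+1)^{-a}$ with $0<a<1$, so that (C1) and (R) hold. Let $r_n\in[\underline r,\bar r]$ and $t_n,\beta_n\in[0,1]$ be arbitrary, and let $e_n=(0,\varepsilon_n)$. We claim the following for every $x_1$.

(i) If $\varepsilon_n=0$, then $\limsup_{n\to\infty}\|x_n-z\|/\alpha_n^{p/(p+1)}>0$.

(ii) If $\varepsilon_n=(-1)^n\alpha_n^{1/(p+1)}$, then $\sum e_n$ converges, but $x_n\not\to z$.

Since $p/(p+1)\to1/2$ as $p\to1$, statement (i) rules out a general rate $O(\alpha_n^s)$ for every $s>1/2$.

**Proof.** Below, $C$ denotes constants depending only on $p$, $\underline r$ and $\bar r$. Let $q\ne0$ and $v\in\partial g(q)=\psi(q)\partial\psi(q)$. Then $|v''|\le2\psi(q)$ and

$$-v'=\psi(q)\chi,\qquad\chi:=1-\operatorname{sgn}(q')\big(|q'|/\|q\|_p\big)^{p-1}.$$

If $q'\ge0$, then $\psi(q)\le2|q''|$, and by concavity

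$$\chi=1-\big(1-|q''|^p/\|q\|_p^p\big)^{1-1/p}\ge(1-1/p)\,|q''|^p/\|q\|_p^p .$$

If $q'<0$, then $\chi\ge1$ and $\psi(q)\le3\|q\|_p$. In both cases $\psi(q)^{p+1}\le C\|q\|^p(-v')$.

Now let $q=J_r^Bx$ with $r\in[\underline r,\bar r]$. Then $x-q\in r\partial g(q)$ and $\|q\|\le\|x\|$, so

$$q'\ge x',\qquad\psi(q)^{p+1}\le C\|x\|^p(q'-x'),\qquad|x''-q''|\le2\bar r\psi(q). \tag{5.1}$$

These inequalities also hold when $q=0$, because $\partial g(0)=\{0\}$.

Put $\hat q_n=J_{r_n}^Bx_n$, $y_n=(1-\lambda_n)x_n+\lambda_n\hat q_n$ and $q_n=J_{r_n}^By_n$. Then $\|q_n\|\le\|y_n\|\le\|x_n\|$ and $|q_n''|\le\psi(q_n)$. Moreover,

$$q_n'-x_n'=(q_n'-y_n')+\lambda_n(\hat q_n'-x_n'),\qquad|x_n''|\le(1+2\bar r)\psi(q_n)+2\bar r\lambda_n\psi(\hat q_n).$$

Applying (5.1) to both stages and using $\lambda_n^{p+1}\le\lambda_n$, we get

$$|x_n''|^{p+1}+|q_n''|^{p+1}\le C\|x_n\|^p(q_n'-x_n'). \tag{5.2}$$

The iteration is

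$$x_{n+1}'=(1-\alpha_n)q_n',\qquad x_{n+1}''=(1-\alpha_n)q_n''+\alpha_n+\varepsilon_n .$$

Let $l=k+\lceil1/\alpha_k\rceil$ and $\varrho_k=\max_{k\le n\le l+1}\|x_n\|$. The first equation gives

$$\sum_{n=k}^l(q_n'-x_n')\le(2+\tau_{k,l+1})\varrho_k,$$

and the second gives $|\alpha_n+\varepsilon_n|\le|x_{n+1}''|+|q_n''|$. Summing (5.2), we conclude that

$$\sum_{n=k}^{l-1}|\alpha_n+\varepsilon_n|^{p+1}\le C(2+\tau_{k,l+1})\,\varrho_k^{p+1}.$$

As $k\to\infty$, we have $\alpha_n/\alpha_k\to1$ uniformly for $k\le n\le l+1$, and $\tau_{k,l+1}\to1$. In case (i), the left-hand side is asymptotic to $\alpha_k^p$. In case (ii) it tends to $1$, while $\sum e_n$ converges by the alternating series test. This proves both claims. □

## 6. Conclusions

For polyhedral operators, the general viscosity explicit rule converges at the rate $O(\alpha_n)$ under (C1), (C3) and (R), however irregularly the step sizes and predictor weights are chosen. The errors that it tolerates on all polyhedral problems are exactly those satisfying the Kushner–Clark condition. Both conclusions can fail under a linear error bound alone. Our constants depend on the linear parts of $A$ and $B$, and we have not estimated them. The LASSO problem with infinitely many variables is not covered.

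## References

[1] Y.F. Atchadé, G. Fort and E. Moulines, *On perturbed proximal gradient algorithms*, J. Mach. Learn. Res., 2017, 18(10), 1–33.

[2] P. Barros, V. Guigues, R. Behling and L.-R. Santos, *New operator designs for Halpern iterations with explicit rates under Hölder error bounds*, 2026, arXiv:2601.14451.

[3] H.H. Bauschke and P.L. Combettes, *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, 2nd ed., Springer, Cham, 2017.

[4] J.F. Bonnans and A. Shapiro, *Perturbation Analysis of Optimization Problems*, Springer, New York, 2000.

[5] C. Byrne, *A unified treatment of some iterative algorithms in signal processing and image reconstruction*, Inverse Probl., 2004, 20, 103–120.

[6] P. Cholamjiak, S. Suantai and P. Sunthrayuth, *Strong convergence of a general viscosity explicit rule for the sum of two monotone operators in Hilbert spaces*, J. Appl. Anal. Comput., 2019, 9(6), 2137–2155.

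[7] P. Dupuis and H. Ishii, *On Lipschitz continuity of the solution mapping to the Skorokhod problem, with applications*, Stochastics Stochastics Rep., 1991, 35, 31–62.

[8] C.S. Güntürk and N.T. Thao, *Unrestricted iterations of relaxed projections in Hilbert space: regularity, absolute convergence, and statistics of displacements*, 2019, arXiv:1901.07516.

[9] B. Halpern, *Fixed points of nonexpanding maps*, Bull. Amer. Math. Soc., 1967, 73, 957–961.

[10] E. Kohlberg, *Invariant half-lines of nonexpansive piecewise-linear transformations*, Math. Oper. Res., 1980, 5, 366–372.

[11] H.J. Kushner and D.S. Clark, *Stochastic Approximation Methods for Constrained and Unconstrained Systems*, Springer, New York, 1978.

[12] F. Lieder, *On the convergence rate of the Halpern-iteration*, Optim. Lett., 2021, 15, 405–418.

[13] P.L. Lions and B. Mercier, *Splitting algorithms for the sum of two nonlinear operators*, SIAM J. Numer. Anal., 1979, 16, 964–979.

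[14] O.L. Mangasarian and R.R. Meyer, *Nonlinear perturbation of linear programs*, SIAM J. Control Optim., 1979, 17, 745–752.

[15] G. Marino, A. Rugiano and D.R. Sahu, *Strong convergence for a general explicit convex combination method for nonexpansive mappings and equilibrium points*, J. Nonlinear Convex Anal., 2017, 18, 1953–1966.

[16] G. Marino and H.-K. Xu, *A general iterative method for nonexpansive mappings in Hilbert spaces*, J. Math. Anal. Appl., 2006, 318, 43–52.

[17] A. Moudafi, *Viscosity approximation methods for fixed-points problems*, J. Math. Anal. Appl., 2000, 241, 46–55.

[18] S.M. Robinson, *Some continuity properties of polyhedral multifunctions*, Math. Programming Stud., 1981, 14, 206–214.

[19] R.T. Rockafellar and R.J.-B. Wets, *Variational Analysis*, Springer, Berlin, 1998.

[20] S. Sabach and S. Shtern, *A first order method for solving convex bilevel optimization problems*, SIAM J. Optim., 2017, 27, 640–660.

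[21] S. Scholtes, *Introduction to Piecewise Differentiable Equations*, Springer, New York, 2012.

[22] A. Sharifnassab and S.J. Golestani, *When do trajectories have bounded sensitivity to cumulative perturbations?*, 2019, arXiv:1905.11746.

[23] A. Sharifnassab, J.N. Tsitsiklis and S.J. Golestani, *Sensitivity to cumulative perturbations for a class of piecewise constant hybrid systems*, IEEE Trans. Automat. Control, 2020, 65, 1223–1235.

[24] R. Tibshirani, *Regression shrinkage and selection via the lasso*, J. Roy. Statist. Soc. Ser. B, 1996, 58, 267–288.

[25] A. Vladimirov, L. Elsner and W.-J. Beyn, *Stability and paracontractivity of discrete linear inclusions*, Linear Algebra Appl., 2000, 312, 125–134.

[26] I.-J. Wang, E.K.P. Chong and S.R. Kulkarni, *Equivalent necessary and sufficient conditions on noise sequences for stochastic approximation algorithms*, Adv. in Appl. Probab., 1996, 28, 784–801.
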